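# On the exact R-orders of analytic iterations with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A root-solver with self-correcting parameters iterates a vector of $d$ numbers, whose entries may converge at different speeds. We consider all iterations that are real analytic at their limit and whose Jacobian there has spectral radius less than one. We prove that every analytic error function has an exact $R$-order, attained from almost every nearby starting point. For a given iteration, the distinct finite orders greater than one are algebraic numbers whose degrees add up to at most $d$. After $k\ge d$ steps, an error of $R$-order $r$ vanishes to order at least $r^{k-d+1}$ as a function of the initial errors. The $R$-order $r_*$ of the whole vector, if finite, is determined by the Taylor polynomial of degree $\lfloor r_*^d\rfloor$. These three bounds are sharp. If the iteration and the error function are rational functions over $\mathbf Q$ and the limit is the origin, the exact $R$-order can be computed by an algorithm.

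*MSC:* 65H05, 65H10, 32H50

*Keywords:* Nonlinear equations; Iterative methods with memory; $R$-order of convergence; Symbolic computation; Valuations

## 1. Introduction

The order of a smooth scalar iteration without memory is the index of the first derivative of the iteration function that does not vanish at the root [1]. It can therefore be found by symbolic computation. For methods with $n+1$ evaluations it is at most $2^n$, as conjectured by Kung and Traub [2] and proved by Colbrook [3].

Džunić and Petković [4] exceeded this bound by means of a self-correcting parameter. As is usual for methods with memory, they assume that each sequence produced by the method has an order, and equate exponents in the error relations. This gives algebraic lower bounds for the $R$-order, such as $2+\sqrt6$ and $\frac12(5+\sqrt{33})$. The techniques of Herzberger [5] and Schmidt [6] make the calculation systematic once monomial error relations have been found. They do not say whether an arbitrary method has exact orders, or whether a finite calculation can find them.

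We answer these questions for iterations $z_{k+1}=F(z_k)$ in $\mathbf R^d$ under the following hypothesis.

**(H)** *The map $F$ is real analytic near a fixed point $z^*$, and the spectral radius of $F'(z^*)$ is less than $1$.*

Let $\varphi$ be an analytic function vanishing at $z^*$, such as the error of the root approximation, of an intermediate approximation or of a parameter. Let $\omega_k(\varphi)$ be the order of vanishing of $\varphi\circ F^k$ at $z^*$. We prove the following.

1. The $R$-order of $\{\varphi(z_k)\}$ is $r(\varphi)=\lim\omega_k(\varphi)^{1/k}$. It is attained from almost every nearby starting point, and
$$\omega_k(\varphi)\ge r(\varphi)^{k-d+1}\qquad(k\ge d).\tag{1}$$
2. The distinct values of $r(\varphi)$ in $(1,\infty)$ are algebraic, and the sum of their degrees is at most $d$.
3. The $R$-order $r_*$ of $\{z_k\}$, if finite, depends only on the Taylor polynomial of $F$ of degree $\lfloor r_*^d\rfloor$.
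4. If $z^*=0$ and $F,\varphi$ are rational functions over a computable field, then $r(\varphi)$ can be computed exactly.

The closest earlier results come from complex dynamics and concern the smallest order $r_*$. For holomorphic germs in dimension two whose Jacobian determinant is not identically zero, Favre and Jonsson [7] proved that the growth rate of $\operatorname{ord}F^k$ is a quadratic integer. They bounded $\operatorname{ord}F^k$ below by a multiple of the $k$-th power of this rate, with a constant depending on $F$. When the rate exceeds one, they also showed that typical orbits converge at this rate. Further results in dimension two are in [8,9].

For polynomial maps in higher dimension, Dang and Favre [10] proved the algebraicity of the first dynamical degree under properness and a spectral gap condition. Xie [11] gave an algorithm that approximates dynamical degrees. We take from [7,10] the idea of deducing algebraicity from the values of a valuation. To our knowledge, assertions 1–4 are new for $d\ge3$, and the explicit bounds in assertions 1 and 3 are new also for $d=2$.

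Section 2 fixes the notation. In Section 3 we perturb the $k$-th step by an error of size $t^{\mu^k}$ and prove a gap lemma, on which the rest of the paper depends. In Section 4 we remove the perturbations and obtain assertion 1. Assertions 2–4 are proved in Section 5. The examples of Section 6 show that the bounds are sharp.

## 2. Analytic iterations and their orders

We assume (H) throughout and take $z^*=0$. The coordinates of $z$ are $\xi_1,\dots,\xi_d$. We extend $F$ holomorphically and choose a norm on $\mathbf C^d$ and a number $\theta<1$ such that $\|F(z)\|\le\theta\|z\|$ near $0$.

An *error function* is a real analytic germ $\varphi$ with $\varphi(0)=0$. The $R$-order of a null sequence $\{a_k\}$ is
$$\liminf_{k\to\infty}\big(\log(1/|a_k|)\big)^{1/k}\in[1,\infty].$$
We write $r(\varphi)$ for the infimum of the $R$-orders of $\{\varphi(z_k)\}$ over all real orbits converging to $0$. Then $r_*=\min_i r(\xi_i)$ is the $R$-order of the iteration in the sense of Ortega and Rheinboldt [12].

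*Multipoint methods with memory.*

Let $\alpha$ be a simple zero of an analytic function $f$. For the families with memory of [4], let $z_k$ consist of $x_k-\alpha$ and the errors of the stored nodes. Divided differences of $f$ and of its local inverse are analytic functions of the nodes, and the remaining denominators equal $f'(\alpha)$ at the limit. Hence $F$ is analytic.

All new nodes equal $\alpha$ when $x_k=\alpha$, so $\|z_{k+1}\|=O(|x_k-\alpha|)$. Also $x_{k+1}-\alpha=O(|x_k-\alpha|^2)$. Thus $F'(0)$ is nilpotent, (H) holds, and the $R$-order of $\{x_k\}$ equals $r_*$. For other methods it can exceed $r_*$; see Example 2.

*Valuations.*

Let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbf C^d$. It is a regular local ring of dimension $d$. For $\varphi\in\mathcal O$ we put
$$\sigma\varphi=\varphi\circ F,\qquad \omega_k(\varphi)=\operatorname{ord}\sigma^k\varphi,$$
where $\operatorname{ord}$ is the lowest degree in the Taylor series and $\operatorname{ord}0=\infty$.

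A *valuation* is a map $w:\mathcal O\to[0,\infty]$ with $w(0)=\infty$, $w(1)=0$ and
$$w(\varphi\psi)=w(\varphi)+w(\psi),\qquad w(\varphi+\psi)\ge\min\{w(\varphi),w(\psi)\}.$$
Its *centre* $\mathfrak q=\{w>0\}$ is a prime ideal. Since $\mathfrak q$ is finitely generated, $w\ge a$ on $\mathfrak q$ for some real $a>0$. We need a counting form of Abhyankar's inequality [13]; see [14] for estimates of this kind. The height of a prime ideal is denoted by $\operatorname{ht}$.

**Lemma 1.** *Let $w,\mathfrak q,a$ be as above. Let $w=\infty$ on a prime ideal $\mathfrak p$, and put $e=\operatorname{ht}\mathfrak q-\operatorname{ht}\mathfrak p$. Then $w$ takes at most $(T/a+1)^d$ values in $[0,T]$, and any $e+1$ finite values of $w$ are linearly dependent over $\mathbf Q$.*

**Proof.** The valuation extends to the localization $\mathcal O_{\mathfrak q}$. Put $N=\lfloor T/a\rfloor$. Values $t_1<\dots<t_n\le T$ give a chain of ideals
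$$\{w\ge t_1\}\supsetneq\dots\supsetneq\{w\ge t_n\}\supsetneq(\mathfrak p+\mathfrak q^{N+1})\mathcal O_{\mathfrak q}.$$
So $n$ is at most the length of $\mathcal O_{\mathfrak q}/(\mathfrak p+\mathfrak q^{N+1})\mathcal O_{\mathfrak q}$. This length is at most $(N+1)^d$, since $\mathcal O_{\mathfrak q}$ is regular of dimension at most $d$. By the Hilbert–Samuel theorem it is also $O(T^e)$ as $T\to\infty$. Sums of values are values, so $e+1$ independent values would produce at least a positive multiple of $T^{e+1}$ values in $[0,T]$. □

## 3. The perturbed iteration

Let $u_0,u_1,\dots$ be independent vector variables, and define
$$\Psi_0=u_0,\qquad \Psi_{k+1}=F(\Psi_k)+u_{k+1}.$$
Fix a real $\mu>1$ and give every component of $u_j$ the weight $\mu^j$. Let $\nu_k(\varphi)=\nu_k^\mu(\varphi)$ be the least weight of a monomial in the Taylor series of $\varphi\circ\Psi_k$. Each $\nu_k$ is a valuation, and $\nu_0=\operatorname{ord}$.

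Putting $u_0=0$ turns $\Psi_{k+1}$ into $\Psi_k(u_1,\dots,u_{k+1})$. Putting $u_1=\dots=u_k=0$ turns $\Psi_k$ into $F^k(u_0)$. Hence
$$\nu_{k+1}(\varphi)\le\mu\,\nu_k(\varphi),\qquad \nu_k(\varphi)\le\omega_k(\varphi).\tag{2}$$
The terms of $\varphi\circ\Psi_{k+1}$ free of $u_{k+1}$ form $(\sigma\varphi)\circ\Psi_k$, and all other terms have weight at least $\mu^{k+1}$. Hence
$$\min\{\nu_k(\sigma\varphi),\mu^{k+1}\}\le\nu_{k+1}(\varphi)\le\nu_k(\sigma\varphi).\tag{3}$$
Differentiation with respect to a component of $u_k$ gives $\nu_k(\partial_i\varphi)\ge\nu_k(\varphi)-\mu^k$.

By (2), the sequence $\mu^{-k}\nu_k$ decreases to a valuation $v=v^\mu$. In the limit we obtain
$$\min\{v(\sigma\varphi),\mu\}\le\mu\,v(\varphi)\le v(\sigma\varphi),\qquad v(\partial_i\varphi)\ge v(\varphi)-1.\tag{4}$$
Let $\mathfrak q_\mu$ be the centre of $v^\mu$. By (4),
$$\varphi\in\mathfrak q_\mu\iff\sigma\varphi\in\mathfrak q_\mu.\tag{5}$$

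For $j\le k$, the weight $\mu^j$ is nondecreasing in $\mu$ and $\mu^{j-k}$ is nonincreasing. Therefore $\nu_k^\mu$ is nondecreasing in $\mu$, while $v^\mu$ and $\mathfrak q_\mu$ are nonincreasing. We define
$$\lambda(\varphi)=\sup\big(\{1\}\cup\{\mu>1:\varphi\in\mathfrak q_\mu\}\big).$$
It will turn out that $\lambda(\varphi)=r(\varphi)$ for every error function. The next lemma shows that $v^\mu$ has no values strictly between $0$ and $\mu^{1-d}$.

**Lemma 2.** *For every $\mu>1$ we have $\mathfrak q_\mu=\{\varphi:\lambda(\varphi)\ge\mu\}$, and every $\varphi\in\mathfrak q_\mu$ satisfies*
$$\omega_k(\varphi)\ge\nu_k^\mu(\varphi)\ge\mu^{k-d+1}\quad(k\ge0),\qquad v^\mu(\varphi)\ge\mu^{1-d}.\tag{6}$$

**Proof.** Let $\lambda(\varphi)\ge\mu$. Take a transcendental number $\kappa\in(1,\mu)$ and put $v=v^\kappa$, so that $v(\varphi)>0$. By (4), $v(\psi)<1$ implies $v(\sigma\psi)=\kappa v(\psi)$. If $v(\varphi)<\kappa^{1-d}$, we can apply this $d$ times and obtain
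$$v(\sigma^j\varphi)=\kappa^jv(\varphi)\qquad(j=0,\dots,d).$$
These $d+1$ values are linearly independent over $\mathbf Q$, contrary to Lemma 1 with $\mathfrak p=0$. Hence $v(\varphi)\ge\kappa^{1-d}$, and
$$\nu_k^\mu(\varphi)\ge\nu_k^\kappa(\varphi)\ge\kappa^kv(\varphi)\ge\kappa^{k-d+1}.$$
Letting $\kappa\uparrow\mu$ gives (6), and in particular $\varphi\in\mathfrak q_\mu$. The opposite inclusion follows from the definition of $\lambda$. □

*Rounding errors.*

We now turn (6) into an estimate for computed sequences. Let $\varphi\ne0$. Choose $\rho>0$ so that $F$ and $\varphi$ are holomorphic near the closed ball $\|z\|\le\rho$, and $\|F(z)\|\le\theta\|z\|$ on this ball. Let $B$ be the maximum of $|\varphi|$ there, and put $b=(1-\theta)\rho$. If all $\|u_j\|\le b$, then all $\|\Psi_k\|\le\rho$.

Let $\|a_j\|\le b$ and $\nu=\nu_k^\mu(\varphi)$. The function
$$H(\zeta)=e^{\nu\zeta}\,\varphi\big(\Psi_k(e^{-\zeta}a_0,e^{-\mu\zeta}a_1,\dots,e^{-\mu^k\zeta}a_k)\big)$$
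is holomorphic for $\operatorname{Re}\zeta\ge0$, and $|H(\zeta)|\le Be^{\nu\operatorname{Re}\zeta}$. For large $\operatorname{Re}\zeta$ it is an absolutely convergent series of exponentials $e^{-s\zeta}$ with $s\ge0$. So $H$ is bounded, and the Phragmén–Lindelöf principle gives $|H|\le B$. Taking $\zeta=\log(1/t)$ and using (6), we obtain the following result.

**Theorem 1.** *Assume (H), and let $\varphi\in\mathcal O$. There are constants $b,B>0$ with the following property. Let $\mu$ be a real number with $1<\mu\le\lambda(\varphi)$, and let $0<t<1$. If real or complex vectors $z_0,\dots,z_k$ satisfy*
$$\|z_0\|\le bt,\qquad\|z_j-F(z_{j-1})\|\le b\,t^{\mu^j}\quad(1\le j\le k),\tag{7}$$
*then $|\varphi(z_k)|\le B\,t^{\mu^{k-d+1}}$.*

## 4. The exact R-order of convergence

It remains to show that convergence is not faster than $\lambda(\varphi)$ indicates. We first find a perturbed orbit on which $\varphi$ decreases slowly. We then find a true orbit close to it, as in the shadowing arguments of hyperbolic dynamics. Fix $\mu>1$ and write
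$$\mathfrak q=\mathfrak q_\mu,\qquad\tau_k=\exp(-\mu^k),\qquad\delta=\mu^{1-d}/3.$$

**Lemma 3.** *Let $\psi_1,\dots,\psi_h\in\mathfrak q$ and $\chi\in\mathcal O\setminus\mathfrak q$. There is a sequence $y_k\to0$ in $\mathbf C^d$ such that, for large $k$,*
$$\|y_k-F(y_{k-1})\|=O(\tau_k),\qquad|\psi_i(y_k)|\le\tau_k^\delta,\qquad|\chi(y_k)|=\tau_k^{o(1)}.\tag{8}$$

**Proof.** Let $a_k$ be independent random vectors, uniformly distributed in the unit polydisc. For a large $k_0$, put $y_{k_0-1}=0$ and $y_k=F(y_{k-1})+\tau_ka_k$ for $k\ge k_0$. Then $y_k\to0$, uniformly in the choice of the $a_k$. Theorem 1 with $z_j=y_{k_0+j}$ and $t=\tau_{k_0}^{1/2}$ gives $\psi_i(y_k)=O(\tau_k^{3\delta/2})$. This proves the first two relations.

Fix $\eta\in(0,1)$. Since $v^\mu(\chi)=0$, there is $N$ such that $\nu:=\nu_N(\chi)<\eta\mu^N/2$. Let $u^\beta$ be a monomial of weight $\nu$ occurring in $\chi\circ\Psi_N$. We condition on $y_{k-N-1}$ and put $p=F(y_{k-N-1})$ and $s=\tau_{k-N}$. Then
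$$\chi(y_k)=(\chi\circ\Psi_N)\big(p+sa_{k-N},\ s^\mu a_{k-N+1},\dots,\ s^{\mu^N}a_k\big).$$
By Taylor's formula this equals $P(a)+O(\tau_k)$, where $P$ is a polynomial in $a=(a_{k-N},\dots,a_k)$ of degree at most $\lceil\mu^N\rceil$. The coefficient of $a^\beta$ in $P$ is $c(p)s^\nu$, where $c$ is continuous and $c(0)\ne0$. For large $k$, its modulus is at least $\tau_k^{\eta/2}$.

We use a standard sublevel estimate (see [15]). If a polynomial has a coefficient of modulus at least $1$, then its modulus is at most $\epsilon$ on a subset of the unit polydisc of measure at most $C\epsilon^\kappa$. Here $C,\kappa>0$ depend only on the degree bound and the number of variables.

It follows that $|\chi(y_k)|<\tau_k^\eta$ has probability $O(\tau_k^{\kappa\eta/2})$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $k$. Taking $\eta=1/2,1/3,\dots$ and recalling that $\chi$ is bounded, we obtain the third relation. □

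**Lemma 4.** *Let $\varphi\in\mathcal O\setminus\mathfrak q$. Every neighbourhood of $0$ in $\mathbf C^d$ contains a point $z$ such that $|\varphi(F^k(z))|\ge\exp(-C\mu^k)$ for some $C$ and all large $k$.*

**Proof.** *Step 1: local coordinates.* Let $X$ be the irreducible analytic germ defined by $\mathfrak q$, and let $h$ be its codimension. By (5), $F(X)\subset X$. Since $X$ is generically smooth, there are $\psi=(\psi_1,\dots,\psi_h)\in\mathfrak q\times\dots\times\mathfrak q$ and $\Delta\notin\mathfrak q$ with the following property: near $0$ and where $\Delta\ne0$, the Jacobian of $\psi$ has rank $h$ and $X=\{\psi=0\}$. Empty tuples are allowed here and below.

By the *rank on $X$* of a tuple $g$ of germs we mean the rank modulo $\mathfrak q$ of the Jacobian of $(\psi,g)$, minus $h$. This is the generic rank, and also the maximal rank near $0$, of $g$ restricted to the manifold $X\setminus\{\Delta=0\}$.

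The rank of $F^j$ on $X$ is nonincreasing in $j$. Choose $m$ such that $G=F^m$ and $G\circ F$ have the same rank $\ell$ on $X$. Choose a tuple $g$ of $\ell$ components of $G$ such that $g\circ F$ has rank $\ell$ on $X$. Since $\sigma\Delta\notin\mathfrak q$, a generic point of $X$ is mapped into $X\setminus\{\Delta=0\}$. By the chain rule, $g$ also has rank $\ell$ on $X$.

We can therefore add tuples $\pi,\tilde\pi$ of coordinate functions so that the maps
$$\Theta=(\psi,g,\pi),\qquad\tilde\Theta=(\psi,g\circ F,\tilde\pi)$$
take values in $\mathbf C^d$ and have Jacobian determinants $J,\tilde J\notin\mathfrak q$.

*Step 2: a perturbed orbit.* The product $\chi=\Delta J\tilde J\cdot(\varphi\circ G)$ is not in $\mathfrak q$, by (5) and because $\mathfrak q$ is prime. Let $y_k$ be given by Lemma 3. The four factors are bounded, so each has modulus $\tau_k^{o(1)}$ at $y_k$.

The first and second derivatives of $\Theta$ and $\tilde\Theta$ are bounded near $0$. Put
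$$R_k=c\min\{1,|\Delta(y_k)|,|J(y_k)|,|\tilde J(y_k)|\}^2=\tau_k^{o(1)},$$
with a small constant $c>0$. By the inverse function theorem, $\Theta$ has an inverse branch on the ball of radius $R_k$ about $\Theta(y_k)$, with Lipschitz constant at most $1/R_k$. The image of this branch avoids $\{\Delta=0\}$ and contains the ball $D_k$ of radius $R_k^2$ about $y_k$. The same holds for $\tilde\Theta$.

We claim that, for large $k$,
$$p,p'\in X\cap D_k,\quad g(p)=g(p')\quad\Longrightarrow\quad G(p)=G(p').\tag{9}$$
The inverse branch takes the segment from $\Theta(p)$ to $\Theta(p')$ to a path in $X$ on which $\psi$ and $g$ are constant. Along this path the Jacobian of $(\psi,g)$ has rank $h+\ell$, and that of $(\psi,G)$ has rank at most $h+\ell$. Hence $G$ is constant on the path, which proves (9).

*Step 3: a true orbit.* Let
$$W_k=\{w\in X:\|w-y_k\|\le\tau_k^{\delta/2}\}.$$
For large $k$ this compact set is nonempty, since it contains $\Theta^{-1}(0,g(y_k),\pi(y_k))$.

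Take $w_{k+1}\in W_{k+1}$. By (8), the point $(0,g(w_{k+1}),\tilde\pi(y_k))$ lies within $O(\tau_k^{\delta'})$ of $\tilde\Theta(y_k)$, where
$$\delta'=\min\{\delta,\mu\delta/2\}>\delta/2.$$
For large $k$, its image $w_k$ under the inverse branch of $\tilde\Theta$ therefore belongs to $W_k$. It satisfies $g(F(w_k))=g(w_{k+1})$. Both $F(w_k)$ and $w_{k+1}$ lie in $X$, within $O(\tau_k^{\delta/2})$ of $y_{k+1}$, and hence in $D_{k+1}$. Since $F$ and $G$ commute, (9) gives
$$F(G(w_k))=G(w_{k+1}).\tag{10}$$

All these estimates are uniform in $w_{k+1}$. For any sufficiently large $k_1$, we can thus construct arbitrarily long chains $w_{k_1},\dots,w_n$ satisfying (10), working backwards from $w_n$. By compactness there is an infinite chain with $w_k\in W_k$ for all $k\ge k_1$. Put $z=G(w_{k_1})$. For large $k$,
$$|\varphi(F^{k-k_1}(z))|=|\varphi(G(w_k))|\ge|\varphi(G(y_k))|-O(\tau_k^{\delta/2})\ge\tau_k.$$
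Finally, $z\to0$ as $k_1\to\infty$. □

*Real starting points.*

Let $\varphi\in\mathcal O$ and $\lambda(\varphi)<\mu$, and take $\rho,B$ as in Section 3. Fix $a>0$ such that the polydisc of radius $2a$ lies in the ball $\|z\|\le\rho$. Let $P$ be the polydisc of radius $a$. Lemma 4 and the Schwarz lemma give, for large $k$,
$$\exp(-C\mu^k)\le\sup_P|\sigma^k\varphi|\le B\,2^{-\omega_k(\varphi)}.$$
Consequently
$$\omega_k(\varphi)=O(\mu^k)\qquad\text{for every }\mu>\lambda(\varphi).\tag{11}$$

A nonnegative superharmonic function $U$ in the disc $|\zeta|<2a$ satisfies
$$\int_{-a}^aU(s)\,ds\le C_aU(\zeta_0)\qquad(|\zeta_0|\le a).$$
This follows from the Riesz representation, since the inequality holds uniformly for Green functions and Poisson kernels. We apply it to $U_k=\log(B/|\sigma^k\varphi|)$, one variable at a time. For large $k$ this gives
$$\int_{[-a,a]^d}U_k\le C_a^d\inf_PU_k=O(\mu^k).$$
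Thus a tail of the series $\sum_k k^{-2}\mu^{-k}U_k$ is integrable, and so converges almost everywhere. Letting $\mu$ decrease to $\lambda(\varphi)$ along a sequence, we find that $\limsup U_k^{1/k}\le\lambda(\varphi)$ almost everywhere in $[-a,a]^d$.

Now let $\varphi$ be an error function. If $1<\lambda(\varphi)<\infty$, then Theorem 1 shows that every orbit converging to $0$ gives $R$-order at least $\lambda(\varphi)$. Also, (6) and (11) give $\omega_k(\varphi)^{1/k}\to\lambda(\varphi)$. If $\lambda(\varphi)=1$, the corresponding lower bounds are trivial. If $\lambda(\varphi)=\infty$, then (6) gives $\omega_d(\varphi)\ge\mu$ for every $\mu$, so $\sigma^d\varphi=0$. We have proved the following theorem.

**Theorem 2.** *Assume (H), and let $\varphi$ be an error function. Then*
$$r(\varphi)=\lambda(\varphi)=\lim_{k\to\infty}\omega_k(\varphi)^{1/k}=\inf_{k\ge d}\omega_k(\varphi)^{1/(k-d+1)}.\tag{12}$$
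*For almost every real $z_0$ near $0$,*
$$\lim_{k\to\infty}\big(\log(1/|\varphi(z_k)|)\big)^{1/k}=r(\varphi).$$
*The order $r(\varphi)$ is infinite if and only if $\varphi\circ F^d\equiv0$.*

**Remark 1.** If $r=r(\varphi)\in(1,\infty)$, Theorem 1 now applies with $\mu=r$. Up to an additive constant, it suffices to carry out each step to $r^{d-1}$ times the number of digits guaranteed for $\varphi$ at that step. This factor depends only on $r$ and $d$.

## 5. Determination of the R-order

*Algebraic equations for the orders.*

The prime ideals $\mathfrak q_\mu$ form a chain in a ring of dimension $d$. By Lemma 2, $\lambda$ therefore takes only finitely many values on $\mathcal O$. Let $r\in(1,\infty)$ be one of them, and put
$$\mathfrak q=\{\lambda\ge r\}=\mathfrak q_r,\qquad\mathfrak p=\{\lambda>r\}.$$
For all $\mu>r$ close enough to $r$ we have $\mathfrak p=\mathfrak q_\mu$, so $\mathfrak p$ is prime. Choose a finite set $S\subset\mathfrak q\setminus\mathfrak p$ which, together with $\mathfrak p$, generates $\mathfrak q$.

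Fix such a $\mu$. For $g\in S$, (2) and (6) give
$$r^{k-d+1}\le\nu_k^r(g)\le\nu_k^\mu(g)\le\omega_k(g).\tag{13}$$
By (11), $\nu_k^\mu(g)^{1/k}\to r$. By (5), the same is true for each $\sigma^jg$. Since $r<\mu$, relation (3) yields, for large $k$,
$$\nu_k^\mu(\sigma^jg)=\nu_{k+j}^\mu(g)\qquad(g\in S,\ 0\le j\le d).\tag{14}$$

Consider the $d|S|$ quotients $\nu_{k+j+1}^\mu(g)/\nu_{k+j}^\mu(g)$ with $g\in S$ and $0\le j<d$. Each is at most $\mu$, by (2). Their product has upper limit at least $r^{d|S|}$ as $k\to\infty$, because $\nu_k^\mu(g)^{1/k}\to r$. Hence we can choose $\mu_i\downarrow r$ and $k_i\to\infty$ so that all these quotients tend to $r$. We take $k_i$ so large that (14) holds and
$$\mu_i^{k_i-d+1}\ge i\max_{g\in S}\omega_{k_i}(g).\tag{15}$$

After passing to a subsequence, the same $\varphi\in S$ minimizes $\nu_{k_i}^{\mu_i}$ on $S$ for every $i$. Let $w$ be a cluster point of the valuations $\nu_{k_i}^{\mu_i}/\nu_{k_i}^{\mu_i}(\varphi)$ in the compact space $[0,\infty]^{\mathcal O}$. Then $w$ is a valuation with the following properties:

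- $w=\infty$ on $\mathfrak p$, by (6) and (15);
- $w\ge1$ on $S$, and hence on $\mathfrak q$;
- $w=0$ outside $\mathfrak q$, by (2), (11) and (13);
- $w(\sigma^j\varphi)=r^j$ for $0\le j\le d$, by (14).

By Lemma 1, $r$ is algebraic of degree at most $\operatorname{ht}\mathfrak q-\operatorname{ht}\mathfrak p$. The sum of these differences over all values $r$ telescopes and is at most $d$.

We can also bound the equation for $r$. Put $H=\lfloor(d+1)^dr^{d^2}\rfloor$. The $(H+1)^{d+1}$ sums $\sum_{j=0}^da_jr^j$ with integers $0\le a_j\le H$ are values of $w$. None exceeds $T=(d+1)Hr^d$, and
$$(T+1)^d\le(d+1)^dr^{d^2}(H+1)^d<(H+1)^{d+1}.$$
By Lemma 1 with $a=1$, two of the sums coincide. This proves the next theorem.

**Theorem 3.** *Assume (H). The distinct values $r_1,\dots,r_s\in(1,\infty)$ taken by $r(\varphi)$, as $\varphi$ runs through all error functions, are algebraic numbers, and*
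$$\deg r_1+\dots+\deg r_s\le d.$$
*Each $r_i$ is a root of a nonzero integer polynomial of degree at most $d$ whose coefficients have modulus at most $(d+1)^dr_i^{d^2}$.*

*Dependence on the Taylor polynomial.*

Put $\Omega_k=\operatorname{ord}F^k=\min_i\omega_k(\xi_i)$. By Theorem 2, $\Omega_k^{1/k}\to r_*$. Since $\Omega_{j+k}\ge\Omega_j\Omega_k$, this limit is also the supremum. Together with (12), this gives
$$\Omega_k^{1/k}\le r_*\le\Omega_k^{1/(k-d+1)}\qquad(k\ge d).\tag{16}$$

Let $G$ be any map with $\|G(z)-F(z)\|\le K\|z\|^M$ near $0$. Let $1<\mu\le r_*(F)$ and $\mu^d<M$. We apply Theorem 1 to the coordinate functions and to an orbit $z_{k+1}=G(z_k)$ with $\|z_0\|\le bt$. If (7) holds up to the index $k$, then $\|z_k\|\le Ct^{\mu^{k-d+1}}$. It follows that
$$\|z_{k+1}-F(z_k)\|\le KC^M\,t^{(M/\mu^d)\mu^{k+1}}\le b\,t^{\mu^{k+1}},$$
provided that $t$ is small enough, independently of $k$. By induction, (7) holds for all $k$, and the orbit has $R$-order at least $\mu$.

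If $G$ is analytic and $M\ge2$, then $G$ also satisfies (H). The argument then applies in both directions:
$$r_*(G)\ge\min\{r_*(F),M^{1/d}\},\qquad r_*(F)\ge\min\{r_*(G),M^{1/d}\}.$$
For $M>r_*(F)^d$ these inequalities force $r_*(G)=r_*(F)$. We have proved the following.

**Theorem 4.** *Assume (H). Then (16) holds. If $r_*<\infty$, every real analytic map with the same Taylor polynomial of degree $\lfloor r_*^d\rfloor$ as $F$ has $R$-order exactly $r_*$. If $1<r_*<\infty$, every map of class $C^{\lfloor r_*^d\rfloor+1}$ with this Taylor polynomial converges locally with $R$-order at least $r_*$.*

**Remark 2.** No Taylor polynomial determines the larger orders in general. For $F=(\xi_1^2,\xi_2^3)$ we have $r(\xi_2)=3$. For $F=(\xi_1^2,\xi_2^3+\xi_1^M)$ we have $r(\xi_2)=2$ for every $M\ge2$.

*An algorithm.*

Let $\mathbf K\subset\mathbf R$ be a computable field, meaning a countable field with effective arithmetic and an effective equality test. Examples are $\mathbf Q$ and the field of real algebraic numbers. Let $A$ be the ring of rational functions over $\mathbf K$ that are regular at $0$. Suppose that the components of $F$ and the error function $\varphi$ belong to $A$, and put $r=r(\varphi)$.

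We first test whether $\sigma^d\varphi=0$, that is, whether $r=\infty$. If not, then $r\le\omega_d(\varphi)$ by (12). Theorem 3 then places $r$ in an explicit finite list of algebraic numbers, to which we add $1$. Formula (12) also gives computable upper bounds converging to $r$. It remains to find lower bounds.

A *certificate* consists of positive integers $N,L$, elements $\psi_0=\varphi,\psi_1,\dots,\psi_s$ of $A$ vanishing at $0$, and identities expressing each $\sigma^N\psi_i$ as a homogeneous polynomial of degree $L$ in $\psi_0,\dots,\psi_s$ with coefficients in $A$. Certificates can be enumerated and checked. Each one gives $\omega_{jN}(\varphi)\ge L^j$ for all $j$, and hence $r\ge L^{1/N}$.

To show that there are enough certificates, we use the following known fact. *If $I$ is a prime ideal of $A$, and all partial derivatives of $\psi\in A$ of orders $0,\dots,dL-1$ belong to $I$, then $\psi\in I^L$.* Indeed, $\psi$ lies in the symbolic power $I^{(dL)}$ by the Zariski–Nagata theorem [16], and $I^{(dL)}\subset I^L$ by [17,18].

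Suppose that $1<r<\infty$, and take $I=\mathfrak q_r\cap A$. This prime ideal contains $\varphi$. For $\psi\in I$, relations (4) and (6) give
$$v^r(\partial^\beta\sigma^N\psi)\ge r^{N-d+1}-|\beta|.$$
Hence $\sigma^N\psi\in I^L$ with $L=\lfloor r^{N-d+1}/d\rfloor$. So $\varphi$ and a set of generators of $I$ provide a certificate for every large $N$, and $L^{1/N}\to r$. If $r=1$, the lower bound $1$ suffices.

We compute upper and lower bounds alternately until they enclose only one number of the finite list. For $r_*$ no search for certificates is needed, because (16) supplies both bounds. If $F^d\not\equiv0$, every $\Omega_k$ is finite and is found from finitely many Taylor coefficients. This proves our last theorem.

**Theorem 5.** *Assume (H) with $z^*=0$, and let $\mathbf K\subset\mathbf R$ be a computable field.*

(a) *There is an algorithm which, given $F$ and an error function $\varphi$ as rational functions over $\mathbf K$ regular at $0$, decides whether $r(\varphi)$ is finite. If it is, the algorithm returns its minimal polynomial and an isolating interval.*

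(b) *There is an algorithm which returns the same data for $r_*$, given a procedure that produces the Taylor coefficients of $F$ in $\mathbf K$, provided that $F^d\not\equiv0$.*

## 6. Examples

In the first two examples, $f$ is analytic with a simple zero $\alpha$, and the second and third derivatives of its local inverse do not vanish at $0$. We use the two-point Kung–Traub method [2,4] with the auxiliary node $x_k+\gamma_kf(x_k)$, and write $\varepsilon_k=x_k-\alpha$.

**Example 1.** Let $\gamma_k=-1/f[x_k,x_{k-1}]$, as in [4]. Here $d=2$. The remainder formula of inverse interpolation gives
$$\varepsilon_{k+1}=\varepsilon_k^4\varepsilon_{k-1}^2\,U(\varepsilon_k,\varepsilon_{k-1}),\qquad U(0,0)\ne0,$$
with $U$ analytic. Thus $\Omega_0=\Omega_1=1$ and $\Omega_{k+1}=4\Omega_k+2\Omega_{k-1}$. By Theorem 2, the lower bound $2+\sqrt6\approx4.449$ of [4] is the exact order. Table 1 shows the first enclosures.

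**Table 1.** The bounds (16) for Example 1, rounded outwards.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\Omega_k$ | 6 | 26 | 116 | 516 |
| Lower bound | 2.44 | 2.96 | 3.28 | 3.48 |
| Upper bound | 6 | 5.10 | 4.88 | 4.77 |

**Example 2.** Let the parameter be corrected by one Newton step for a reciprocal:
$$\gamma_{k+1}=\gamma_k\big(2+\gamma_kf[x_k,x_k+\gamma_kf(x_k)]\big).$$
In the coordinates $\varepsilon$ and $\eta=1+\gamma f'(\alpha)$, the iteration is
$$\varepsilon\mapsto\varepsilon^4\big(C\eta^2+O(\varepsilon)\big),\qquad\eta\mapsto\eta^2+O(\varepsilon),\qquad C\ne0.$$
By induction, $\sigma^k\varepsilon=\varepsilon^{4^k}\big(C_k\eta^{4^k-2^k}+O(\varepsilon)\big)$ with $C_k\ne0$, and $2^{k-1}\le\omega_k(\eta)\le2^k$. The root approximations have order $4$, while the parameter and the whole vector have order $2$. By Theorem 3, no error function of this method has any other order in $(1,\infty)$.

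**Example 3.** Let $q\ge2$ be an integer, and let
$$F=(\xi_2,\dots,\xi_d,\xi_1^q).$$
Then $\Omega_k=\omega_k(\xi_1)=q^{\lfloor k/d\rfloor}$ and $r_*=q^{1/d}$.

Equality holds in (1), for $\varphi=\xi_1$, and in the upper bound of (16) whenever $d$ divides $k+1$. The lower bound of (16) is attained whenever $d$ divides $k$. Deleting the term $\xi_1^q$, whose degree is $r_*^d$, makes the order infinite, so the degree in Theorem 4 cannot be lowered. Finally, a direct product of such maps, with distinct primes $q_i$ and dimensions $d_i$, has orders $q_i^{1/d_i}$ of degrees $d_i$. This gives equality in the degree bound of Theorem 3 for every partition of $d$.

We conclude that the algebraic orders found in [4] reflect a property of all iterations satisfying (H), and that for rational data the exact orders can be found by a finite calculation. The results do not cover formulae with a nonremovable singularity at the limit, and we make no claim about the running time of the algorithms.
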